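# Derivative constraints in linear programming estimation of periodic frontiers: a sharp threshold for spline and cosine kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel estimators of a periodic frontier of Hölder smoothness $\beta>1$ that cover $N$ uniform sample points with least area, subject to a bound on their $r$-th derivative. For $\beta\le2$, Nazin and Girard reached the minimax $L_1$ rate, up to a logarithm, with constraints of order two. We ask whether an order $r<\beta$ is enough. We treat spline and cosine kernels whose Fourier transform has zeros of multiplicity $m$ and decays at order $s$, where $s>\beta$ and $s\ge r+2$. The derivative bound stays away from zero, and the bandwidth is at least $N^{-a}$ with $a<2/(2+r)$. In the worst case, every nonrandom bandwidth loses a power of $N$. If $\beta>s/(2m)$, so does every data-driven bandwidth. If $\beta\le s/(2m)$, a bandwidth drawn at random, independently of the sample, gives the minimax rate in probability, up to a logarithmic factor, with no derivative constraint. The exact exponents are found in a wide range of cases. We also show that, at the bandwidth of Nazin and Girard, their almost sure rate fails for $r<\beta$ with every kernel they allow.

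## 1 Introduction

A classical problem of set estimation is to recover
$$S=\{(x,y):0\le x\le1,\ 0\le y\le f(x)\}$$
from $N$ points drawn uniformly in it. When the frontier $f$ has Hölder smoothness $\beta$, the minimax $L_1$ rate is $N^{-\beta/(1+\beta)}$. Piecewise polynomials attain it, see Korostelev & Tsybakov [10]. Other estimators that envelop the data use Fourier sums (Barron *et al.* [1]), splines with prescribed knots (Daouia *et al.* [3]) or adaptive local polynomials (Jirak *et al.* [6]).

Bouchard *et al.* [2] place a kernel at each observation and select, by linear programming, the nonnegative combination of least area that covers the sample. For Lipschitz frontiers they prove the rate $(\log N/N)^{1/4}$, and $(\log N/N)^{1/3}$ with bounded coefficients. Girard *et al.* [4] add a bound on the first derivative and obtain $(\log N/N)^{\beta/(1+\beta)}$ for $\beta\le1$. Nazin & Girard [11] reach this rate for periodic frontiers with $1<\beta\le2$, using a bound on the second derivative and constraints on tangent lines. They conclude by observing that the program changes abruptly as $\beta$ crosses one, and they view the change as a fee paid for optimality. These results are all upper bounds, so they do not tell whether the fee has to be paid.

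We answer this question for a family of kernels that contains the B-splines and the even powers of the cosine. Let $s$ be the order of decay of the kernel's Fourier transform and $m$ the multiplicity of its large zeros. Suppose that $1<\beta<s$, and that the derivative of order $r\le s-2$ is constrained. Within the tuning range of Section 3, the minimax rate can be reached in probability, up to logarithms,

- with a nonrandom bandwidth if and only if $\beta\le r$;
- with an arbitrary bandwidth rule if and only if $\beta\le\max\{r,\,s/(2m)\}$.

The mechanism is as follows. The kernel centres are much denser than the bandwidth $h$. The estimator can therefore oscillate at frequencies far above $1/h$, and it overfits unless $h$ is large. With a large $h$ the frontier must be deconvolved, which is impossible near the zeros of the Fourier transform. A single cosine can exploit these zeros when $h$ is fixed. When $h$ is random, they meet only a small part of the spectrum of any given frontier.

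The effect of such zeros on periodic deconvolution, and its dependence on the arithmetic of $h$, was studied by Johnstone & Raimondo [7]. Ridge regularization near zeros, which we use in one construction, appears in Hall & Meister [5]. In those works the convolution is part of the observation model. Here it belongs to the estimator, and the approximation has to be one-sided, with nonnegative weights.

Section 2 defines the programs. Section 3 lists the assumptions and four preliminary lemmas. The theorems are stated in Section 4, and all proofs are in the Appendix.

## 2 Problem statement and boundary estimators

Functions of $x$ are 1-periodic, and their integrals and norms are taken over one period. The pairs $(X_i,Y_i)$, $1\le i\le N$, are independent and uniform in $S$. Put $C_f=\int f$ and $\ell=\log N$. For a probability density $K$ on $\mathbb R$, let
$$K_h(x)=\sum_{j\in\mathbb Z}\frac1hK\Big(\frac{x+j}{h}\Big),\qquad \kappa(u)=\int_{\mathbb R}K(t)e^{-2\pi iut}\,dt .$$
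The $k$-th Fourier coefficient of $K_h$ is $\kappa(kh)$. Consider the functions
$$g_\alpha(x)=\sum_{i=1}^N\alpha_iK_h(x-X_i),\qquad\alpha_i\ge0 .$$
For an integer $r\ge0$ and a level $B\in(0,\infty]$, the program $\mathrm{LP}_r(h,B)$ is
$$J^*=\min_\alpha\sum_i\alpha_i\quad\text{subject to}\quad g_\alpha(X_i)\ge Y_i,\quad |g_\alpha^{(r)}(X_i)|\le B\quad(1\le i\le N).\tag{1}$$
The derivative constraints are omitted when $r=0$. The estimator $\widehat f_N$ is $g_\alpha$ for any solution $\alpha$, so that $\int\widehat f_N=J^*$.

**Remark 1.** The cases $r=0$ and $r=1$ are periodic versions of the programs of [2] and [4]. The case $r=2$ is that of [11] without the tangent-line constraints between distinct points. The last two papers also bound by $C_\alpha h$ the sum of the $\alpha_i$ over each of $\lfloor1/h\rfloor$ equal blocks. Our results remain true with this constraint if $C_\alpha\ge16$, because every feasible point that we construct comes from Lemma 1 and satisfies it.

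## 3 Basic assumptions and preliminary results

The frontier and the kernel satisfy the following conditions.

**A.** $\beta>1$ and $f\in\Sigma_\beta$. This means that $1/2\le f\le2$ and $|f^{(p)}(x)-f^{(p)}(y)|\le|x-y|^{\beta-p}$ for $p=\lceil\beta\rceil-1$.

**B1.** $K$ is a probability density supported in some $[-\rho,\rho]$, and its distributional derivative $K^{(r+2)}$ is a finite measure.

For measures, $\|\cdot\|_1$ denotes total variation. The sharp results concern the following kernels.

**B2.** $K$ is the convolution of $m-1$ uniform densities on $[-\frac12,\frac12]$ with the density proportional to $\cos^{2\nu}(\pi t)$ on that interval. Here $m\ge1$ and $\nu\ge0$ are integers, and $s=m+2\nu$ satisfies $s>\beta$ and $s\ge r+2$.

B-splines correspond to $m=s$, and cosine kernels to $m=1$. For $s\ge6$ these kernels, once rescaled, satisfy the assumptions of [11]. Under B2 the derivative $K^{(s)}$ is a finite measure, so B1 holds. Moreover,
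$$\kappa(u)=\frac{\sin^m(\pi u)}{Q(u)},\qquad Q(u)=(\pi u)^m\prod_{j=1}^{\nu}\Big(1-\frac{u^2}{j^2}\Big).$$
Write $d(u)$ for the distance from $u$ to $\mathbb Z$. Then $|\kappa|\ge c$ on $[-\frac12,\frac12]$, and
$$|\kappa(u)|\ge c|u|^{-s}d(u)^m\quad(|u|\ge\tfrac12),\qquad |\kappa(u)|\le C|u|^{-s}d(u)^m\quad(|u|\ge\nu+\tfrac12).\tag{2}$$

The lower bounds cover the tuning range
$$h\in H_N=[N^{-a},\tfrac12],\qquad B\ge B_0,$$
where $0<a<2/(2+r)$ and $B_0>0$ are arbitrary constants. Let $e_N(h)$ be the infimum of $\|\widehat f_N-f\|_1$ over all $B\ge B_0$ and all solutions of (1), with $\inf\emptyset=\infty$. Each upper bound asserts that (1) is feasible, and it holds for every solution.

Throughout, $N$ is large. The positive constants $c,C$ do not depend on $N$, $h$ or $f$. *With high probability* means with probability $1-O(N^{-2})$, uniformly over $\Sigma_\beta$.

The first lemma moves a mixing density onto the sample points. It plays the part of the pseudo-estimates of [4, 11].

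**Lemma 1.** *Assume A and B1. With high probability, for every $h\le1/2$ and every function $0\le\mu\le4$, there are $\alpha_i\ge0$ such that $\sum\alpha_i=\int\mu$ and*
$$\|(g_\alpha-K_h*\mu)^{(j)}\|_\infty\le C\ell^2N^{-2}h^{-2-j},\qquad j\in\{0,r\}.$$

The second bounds the error of a covering function by its area and its roughness.

**Lemma 2.** *Assume A. Let $p\ge1$ be an integer and $1\le M\le N/\ell^2$. With high probability, every Lipschitz function $g$ with $g(X_i)\ge Y_i$ for all $i$ satisfies*
$$\|g-f\|_1\le C\Big[\big(\textstyle\int g-C_f\big)_++M\ell/N+M^{-\beta}+M^{-p}\|g^{(p)}\|_1\Big].$$

The third gives the cost of deconvolution away from the zeros.

**Lemma 3.** *Assume B2, and let $Mh\ge1/8$ and $L\ge2$. Let $g$ be a real trigonometric polynomial whose frequencies satisfy $|k|\le4M$ and $d(kh)\ge1/L$. Then $g=K_h*\sigma$ for a real $\sigma$ with $\int\sigma=0$ and*
$$\|\sigma\|_\infty\le C(Mh)^sL^m\|g\|_\infty .$$

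The last records what the derivative constraint achieves by itself. It is a variant, for general $r$, of the results of [4, 11].

**Lemma 4.** *Assume A and B1, with $r\ge1$. Put $\gamma=\min(r,\beta)$, $h=N^{-1/(1+\gamma)}$ and $B=h^{\gamma-r}\ell$. With high probability, $\|\widehat f_N-f\|_1\le C\ell N^{-\gamma/(1+\gamma)}$.*

## 4 Main results

We begin with the bandwidth used in [11]. There, no choice of kernel allows the order of the constraint to be lowered below $\beta$.

**Theorem 1.** *Assume A and B1, with $r<\beta$. If $r\ge1$, assume also that $\|f^{(r)}\|_\infty<B_0$. For any nonrandom $h\asymp(\log N/N)^{1/(1+\beta)}$,*
$$\limsup_{N\to\infty}\Big(\frac N{\log N}\Big)^{\beta/(1+\beta)}e_N(h)=\infty\qquad\text{a.s.}$$

To describe the best rates over all bandwidths, define for $b>0$
$$\gamma(b)=\max\Big\{r,\ \Big(\frac1s+\frac1b\Big)^{-1}\Big\},\qquad\psi_N(b)=N^{-\gamma(b)/(1+\gamma(b))}.$$
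The second entry of the maximum comes from balancing an approximation error $h^b$ against the overfitting error $(Nh)^{-s/(s+1)}$. Put
$$b_0=\frac{\beta s}{s-\beta},\qquad b_1=\frac{\beta\,(s-\min(m,\beta))}{s-\beta},\qquad b_2=\min\Big\{b_0,\frac{2m\beta}{2m-1}\Big\}.$$
For $r<\beta$, the rate $\psi_N(b_0)$ is the minimax rate, and $\psi_N(b)$ is slower by a power of $N$ whenever $b<b_0$. We always have $b_1<b_0$, whereas $b_2=b_0$ exactly when $\beta\le s/(2m)$.

**Theorem 2 (nonrandom bandwidths).** *Assume A and B2, with $r<\beta$.*

*(i) For every large $N$ and every $h\in H_N$, there is $f\in\Sigma_\beta$ such that $e_N(h)\ge\psi_N(b_1)/(4\ell^3)$ with high probability.*

*(ii) If $\beta\le\max(m,s-m)$, there are nonrandom $h$ and $B$ such that, for every $f\in\Sigma_\beta$, $\|\widehat f_N-f\|_1\le\ell^C\psi_N(b_1)$ with high probability.*

**Theorem 3 (arbitrary bandwidths).** *Assume A and B2, with $r<\beta$.*

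*(i) There are a level $B$ and a law for $h$, neither depending on $f$ or on the sample, such that for every $f\in\Sigma_\beta$*
$$P\big\{\|\widehat f_N-f\|_1\le\ell^C\psi_N(b_2)\big\}\ge1-C/\ell .$$
*If $\beta\le s/(2m)$, one may take $B=\infty$ and $h$ uniform on $[h_*,2h_*]$, where $h_*=N^{-(1-\beta/s)/(1+\beta)}$.*

*(ii) Let $\beta>s/(2m)$, and put*
$$b_3=b_2\quad\text{if }\beta\le m-\tfrac12,\qquad b_3=\frac12+\frac{\beta(s-m+1/2)}{s-\beta}\quad\text{otherwise}.$$
*Then $b_3<b_0$. For every large $N$ there is $f\in\Sigma_\beta$ such that, with high probability,*
$$\inf_{h\in H_N}e_N(h)\ge\ell^{-C}\psi_N(b_3).$$

The last bound applies even to a bandwidth chosen with knowledge of both the sample and $f$. The bandwidths used in the upper bounds belong to $H_N$ as soon as $a\ge1/(1+\gamma(b))$, which is compatible with $a<2/(2+r)$. Thus Theorem 3 gives the best exponent over all tuning rules whenever $\beta\le\max\{s/(2m),\,m-1/2\}$.

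Call a rule for choosing $(h,B)\in[N^{-a},\frac12]\times[B_0,\infty]$ *optimal* if, for some $C$, the error is at most $\ell^CN^{-\beta/(1+\beta)}$ with probability tending to one, uniformly over $\Sigma_\beta$. Lemma 4 and Theorems 2 and 3 give the following.

**Corollary 1.** *Assume A and B2. Let $a\ge1/(1+\beta)$, with $a<2/(2+r)$ if $r<\beta$. An optimal rule for $\mathrm{LP}_r$ exists if and only if*
$$\beta\le\max\{r,\ s/(2m)\}.$$
*An optimal rule with a nonrandom bandwidth exists if and only if $\beta\le r$.*

For example, let $\beta=2$. The best exponents of $1/N$ for two kernels allowed in [11] are as follows.

| Kernel | $r\le1$, nonrandom $h$ | $r\le1$, any rule | $r=2$ |
|---|---|---|---|
| Quintic B-spline ($s=m=6$) | $3/5$ | $8/13$ | $2/3$ |
| $\cos^6$ ($s=7$, $m=1$) | $84/131$ | $2/3$ | $2/3$ |

## 5 Conclusions

For B-splines satisfying B2, the fee noticed in [11] cannot be avoided within our tuning range. As soon as $\beta>1$, a bound on the first derivative loses a power of $N$, however the bandwidth is selected. For cosine kernels with $s\ge2\beta$ the same loss occurs with nonrandom bandwidths. For these kernels, however, one random draw of $h$ replaces all derivative constraints, at the price of a logarithmic factor and of convergence in probability.

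Some questions remain open. For $\beta>\max\{s/(2m),m-1/2\}$, Theorem 3 proves a polynomial loss but does not identify its exponent. The same is true of Theorem 2 for $\beta>\max(m,s-m)$. For kernels outside B2, in particular those whose Fourier transform has no real zero, our only lower bound is Theorem 1.

## 6 Appendix

Subsection 6.1 proves the preliminary lemmas. Subsection 6.2 constructs majorants of $f$ with small area, and Subsection 6.3 shows that the program overfits. The theorems are proved in Subsection 6.4, after which the classical facts Q1–Q4 are quoted.

### 6.1 Proof of preliminary results

The *multiplier* $w_k$ is the operator that multiplies the $k$-th Fourier coefficient by $w_k$. Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Let $V_M$ be the multiplier $\chi(k/M)$, and put $P_M=V_M-V_{M/2}$. The frequencies of $P_Mg$ satisfy $M/2<|k|<2M$.

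The operator $V_M$ is convolution with a rescaled Schwartz function of integral one whose higher moments vanish. It is therefore uniformly bounded on every $L_p$, and Taylor's formula gives
$$\|f-V_Mf\|_\infty+\|P_Mf\|_\infty\le CM^{-\beta},\qquad\|g'-V_Mg'\|_1\le CM^{1-p}\|g^{(p)}\|_1.\tag{3}$$

Choose $u_0>0$ such that $\kappa$ has no zero on $[-2u_0,2u_0]$, with $u_0=1/4$ under B2. Let $U_h$ be the multiplier $\chi(kh/u_0)/\kappa(kh)$. It is also convolution with a rescaled Schwartz function of integral one. Hence
$$K_h*U_hg=V_{u_0/h}\,g,\qquad\|U_hg\|_\infty\le C\|g\|_\infty,\qquad\|U_hf-f\|_\infty\le Ch.\tag{4}$$

Let $w(u)=\sum_jc_je^{\pi iju}$ be Lipschitz and 2-periodic. The multiplier $w(kh)$ is a combination of translations with weights $c_j$. By the Cauchy–Schwarz inequality with weights $1+j^2/L^2$, its norm on every $L_p$ is at most
$$\sum_j|c_j|\le C\big(L\|w\|_2^2+L^{-1}\|w'\|_2^2\big)^{1/2}\qquad\text{for any }L\ge1.\tag{5}$$

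Finally, put $R^{[\delta]}(x)=\sup_{|t|\le\delta}|R(x+t)|$. If $R$ is a trigonometric polynomial of degree at most $M$, then
$$\|R^{[\delta]}\|_p\le C(1+M\delta)^{1/p}\|R\|_p,\qquad1\le p\le\infty,\tag{6}$$
with an absolute constant $C$. To see this, integrate the inequality $R^{[\delta]}(x)^p\le|R(x)|^p+p\int_{x-\delta}^{x+\delta}|R|^{p-1}|R'|$, and apply Hölder's inequality and Q1.

**Proof of Lemma 1.** The density of $X_i$ is at least $1/4$. A union bound over a grid of intervals shows that the largest spacing $\Delta$ of the $X_i$ on the circle is at most $C\ell/N$ with high probability.

Let $\Lambda_i$ be the periodic piecewise linear hat functions with nodes $X_i$, and put $\alpha_i=\int\mu\Lambda_i$. These coefficients are nonnegative and sum to $\int\mu$. Those in a block of length at most $2h$ sum to at most $4(2h+2\Delta)$, which justifies Remark 1.

Fix $x$. Let $G(t)=K_h^{(j)}(x-t)$, and let $\widetilde G$ be its linear interpolant at the nodes. The difference to be bounded equals $\int\mu(\widetilde G-G)$, and
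$$\|\widetilde G-G\|_1\le\Delta^2\|G''\|_1\le C\Delta^2h^{-2-j}.\qquad∎$$

**Proof of Lemma 2.** Put $q=g-V_Mf$. Since $q-V_{2M}q=g-V_{2M}g$, Q1 and (3) give
$$\|q'\|_1\le C_1M\|q\|_1+CM^{1-p}\|g^{(p)}\|_1 .$$
Divide the circle into $n=\lceil4C_1M\rceil$ equal cells, and let $\delta=10n\ell/N$. Except with probability $ne^{-N\delta/(2n)}\le N^{-4}$, each cell $I$ contains some $X_i$ with $Y_i\ge f(X_i)-\delta$. On $I$ the negative part of $q$ is then at most $\delta+CM^{-\beta}+\int_I|q'|$. Therefore
$$\|q\|_1=\int q+2\int q_-\le\int g-C_f+2\delta+CM^{-\beta}+\frac2n\|q'\|_1 .$$
Insert the bound on $\|q'\|_1$, move $\frac12\|q\|_1$ to the left, and use (3). ∎

**Proof of Lemma 3.** Let $w(u)=\big(1-\chi(2Ld(u))\big)\sin^{-m}(\pi u)$. On the spectrum of $g$ we have $1/\kappa(kh)=Q(kh)w(kh)$. Since $\|w\|_2^2\le CL^{2m-1}$ and $\|w'\|_2^2\le CL^{2m+1}$, the multiplier $w(kh)$ has norm at most $CL^m$ by (5). By Q1, the multiplier $Q(kh)$ has norm at most $C(Mh)^s$ on polynomials of degree at most $4M$. The frequency zero is absent, so $\int\sigma=0$. ∎

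**Proof of Lemma 4.** Take $\mu=U_hf+Ch^\gamma$ with $C$ large. By (3) and (4), $K_h*\mu\ge f+h^\gamma$.

We also have $\|(K_h*\mu)^{(r)}\|_\infty\le Ch^{\gamma-r}$. For $r<\beta$ this holds because $f^{(r)}$ is bounded. For $r\ge\beta$, put $\lceil\beta\rceil-1$ derivatives on $f$ and the others on the kernel of $V_{u_0/h}$, which then has integral zero.

Since $1/(Nh)=h^\gamma$, Lemma 1 yields a feasible point, and $J^*\le C_f+Ch^\gamma$. Every solution satisfies
$$\|\widehat f_N^{(r)}\|_1\le B+\Delta\|\widehat f_N^{(r+1)}\|_1\le B+C\Delta h^{-r-1}\le CB .$$
Apply Lemma 2 with $p=r$ and $M=1/h$. ∎

### 6.2 Upper bounds for $J^*$

Assume A and B2. In this subsection $b$ is $b_1$ or $b_2$, $h_*=N^{-c}$ for a fixed $c\in(0,1/b)$, and $\varepsilon=h_*^b$. We call $\mu$ a *cover* of $f$ if $0\le\mu\le3$ and $K_h*\mu\ge f$.

Put $M_0=1/(16h_*)$ and $\mathcal M=\{2M_0,4M_0,\dots,M_1\}$, where $M_1\le N$ will be specified. For $h\in[h_*,2h_*]$, (4) gives $K_h*U_hV_{M_0}g=V_{M_0}g$. Suppose that for each $M\in\mathcal M$ we have found $\sigma_M$ with
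$$K_h*\sigma_M\ge P_Mf,\qquad\|\sigma_M\|_\infty\le C\ell^{-2}.\tag{7}$$
Then, by (3) and (4),
$$\mu=U_hV_{M_0}f+\sum_{M\in\mathcal M}\sigma_M+CM_1^{-\beta}\tag{8}$$
satisfies $\|\mu-f\|_\infty\to0$ and is a cover of $f$.

**Lemma 5.** *Let $b=b_1$ and $\beta\le\max(m,s-m)$. There is a nonrandom $h\in[h_*,2h_*]$ for which every $f\in\Sigma_\beta$ has a cover with $\int\mu\le C_f+\ell^C\varepsilon$.*

**Proof.** If $\beta\le m$, then $b=\beta$, and we take $h=h_*$ and $\mu=U_hf+Ch^\beta$.

Let $m<\beta\le s-m$, so that $b>\beta$. Choose $M_1\asymp\varepsilon^{-1/\beta}\ell^{-2}$, and define $h$ by
$$1/h=\lfloor1/h_*\rfloor-1+\theta,\qquad\theta=1/(16M_1h_*)\to0 .$$
Let $k$ be a frequency of $P_Mf$, and let $j$ be the integer nearest to $kh$. If $j\ne0$, then $|j|\asymp Mh$ and $|j|\theta\le1/2$. Hence
$$d(kh)=h\,|k-j/h|\ge h|j|\theta\ge cMh/M_1 .$$
If $j=0$, then $d(kh)\ge1/16$ and the same final bound holds. By Lemma 3, $P_Mf=K_h*\sigma_M$ with $\int\sigma_M=0$ and
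$$\|\sigma_M\|_\infty\le Ch^{s-m}M^{s-m-\beta}M_1^m\le Ch^{s-m}M_1^{s-\beta}\le C\ell^{-2}.$$
Now use (8). ∎

For a random bandwidth, the part of $f$ near the zeros is small only on average. We deconvolve what we can and majorize the rest by a function of lower frequency. That function must be treated in its turn, and it depends on $h$. The proof therefore records how many binary digits of $h$ it depends on.

**Lemma 6.** *Let $b=b_2$, and let $h$ be uniform on $[h_*,2h_*]$. Every $f\in\Sigma_\beta$ has a cover, depending on $h$, with $E\int\mu\le C_f+\ell^C\varepsilon$.*

**Proof.** Take $M_1\asymp\varepsilon^{-1/\beta}$ and $W=\ell^{2/(\beta-1)}$. For $n\in\{M_0,2M_0,4M_0,\dots\}$, divide $[h_*,2h_*]$ into cells of length $1/(16n)$. These partitions are nested. Let $h^{(n)}$ be the left end of the cell containing $h$.

An *atom of frequency $M$* is a random real trigonometric polynomial $F$ with spectrum in $M/2\le|k|\le2M$ such that, for some $n\ge M$,
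$$F\text{ is a function of }h^{(n)},\qquad\|F\|_\infty\le M^{-\beta},\qquad E\|F\|_2^2\le M^{1-2\beta}/n .$$
We prove by induction on $M\in\mathcal M$ that every atom admits a random $\sigma$ with
$$K_h*\sigma\ge F,\qquad\|\sigma\|_\infty\le\ell^{-2},\qquad E\int\sigma\le W\ell^6\varepsilon.\tag{9}$$
This suffices: $P_Mf$ is a bounded multiple of an atom with $n=M$, so (7) and (8) apply. No constant below depends on the stage of the induction.

*1. Splitting by distance to the zeros.* For $L=2,4,8,\dots$, let $A_L$ be the multiplier $\chi(L\,d(kh^{(ML)}))$. Then $A_2$ is the identity. By (5), all the $A_L$ are uniformly bounded on every $L_p$. For $|k|\le4M$ we have $|kh-kh^{(ML)}|\le1/(4L)$. At these frequencies, therefore,
$$A_L=1\ \text{ if }d(kh)\le\frac3{4L},\qquad A_L=0\ \text{ if }d(kh)\ge\frac9{4L}.\tag{10}$$
Fix a power of two $L_*\asymp N^2$. Write $F=\sum_{L\le L_*}F_L$, where
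$$F_L=(A_L-A_{2L})F\quad(L<L_*),\qquad F_{L_*}=A_{L_*}F .$$

Let $k$ be a frequency of $F$. Given $h^{(n)}$, the variable $kh$ is uniform on an interval of length between $M/(32n)$ and $1/8$. The conditional probability that $d(kh)<9/(4L)$ is thus at most $C\min\{1,n/(ML)\}$. Put $n_L=\max(n,8ML)$. Parseval's identity gives
$$E\|F_L\|_2^2\le CM^{1-2\beta}/n_L\le CM^{-2\beta}/L.\tag{11}$$

*2. Deconvolution of the bounded part.* For $L<L_*$ put $\Pi_L=V_{2M}(I-A_{8L})$. By (10), $\Pi_LF_L=F_L$. Also, all frequencies in the range of $\Pi_L$ satisfy $|k|\le4M$ and $d(kh)\ge1/(11L)$.

Let $u_L=\max\{-t_L,\min(F_L,t_L)\}$, where $t_L=(Mh_*)^{-s}L^{-m}\ell^{-4}$. By Lemma 3,
$$\Pi_Lu_L=K_h*\sigma_L,\qquad\|\sigma_L\|_\infty\le C\ell^{-4},\qquad\int\sigma_L=0 .$$
Put $R_L=\Pi_L(F_L-u_L)$ for $L<L_*$, and put $R_{L_*}=F_{L_*}$ and $\sigma_{L_*}=0$. Then $F=\sum_L(K_h*\sigma_L+R_L)$.

Let $\lambda=1/(2m-1)\le1$. We have $|F_L-u_L|\le|F_L|^{1+\lambda}t_L^{-\lambda}$. When (11) is inserted, the powers of $L$ cancel, and
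$$E\|R_L\|_1\le C\ell^4M^{-\beta(1+\lambda)}(Mh_*)^{s\lambda}\le C\ell^4\varepsilon.\tag{12}$$
The middle expression is a power of $M$, so the last inequality need only be checked at $M_0$ and $M_1$. There it follows from $b\le2m\beta/(2m-1)$ and from $b\le b_0$, respectively. For $L=L_*$, (11) directly gives $E\|R_L\|_1\le C/N\le C\varepsilon$.

*3. Majorizing the rest.* The Fejér kernel of degree $\lfloor M/W\rfloor$ has mass at least $c$ on $[-W/M,W/M]$. Let $G_L$ be its convolution with $c^{-1}R_L^{[W/M]}$. Then $G_L\ge|R_L|$, the degree of $G_L$ is at most $M/W$, and $G_L$ is a function of $h^{(n_L)}$. From $|F_L-u_L|\le|F_L|$, (6), (11) and (12) we get
$$\|G_L\|_\infty\le CM^{-\beta},\qquad E\|G_L\|_2^2\le CWM^{1-2\beta}/n_L,\qquad E\int G_L\le CW\ell^4\varepsilon .$$
Decompose
$$G_L=V_{M_0}G_L+\sum_{M'\in\mathcal M,\ M'\le2M/W}P_{M'}G_L .$$
The sum is empty for the smallest values of $M$, which starts the induction. By the preceding bounds, $P_{M'}G_L$ is an atom of frequency $M'<M$ multiplied by
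$$w_{M'}=CW^{1/2}(M'/M)^{\beta-1/2}.$$
Since $\beta>1$, the total weight satisfies
$$\sum_L\sum_{M'}w_{M'}\le C\ell W^{1-\beta}=C/\ell\le1/2 .$$

*4. Closing the induction.* Let $\sigma_{L,M'}$ be given by (9) for these atoms, and put
$$\sigma=\sum_L\Big(\sigma_L+U_hV_{M_0}G_L+\sum_{M'}w_{M'}\sigma_{L,M'}\Big).$$
Then $K_h*\sigma\ge\sum_L(K_h*\sigma_L+G_L)\ge F$. Moreover,
$$\|\sigma\|_\infty\le C\ell^{-3}+C\ell h_*^\beta+\tfrac12\ell^{-2},\qquad E\int\sigma\le CW\ell^5\varepsilon+\tfrac12W\ell^6\varepsilon .$$
For large $N$ this is (9). ∎

### 6.3 Lower bound for the estimation error

Since $\|\widehat f_N-f\|_1\ge C_f-J^*$, it is enough to exhibit a feasible function whose area is too small.

Fix $B_1\in(0,B_0)$. We say that $f$ is *$\delta$-approximable at $h$* if there is a function $\mu_0$ with
$$\tfrac14\le\mu_0\le3,\qquad\|K_h*\mu_0-f\|_\infty\le\delta,$$
and, when $r\ge1$, with $\|(K_h*\mu_0)^{(r)}\|_\infty\le B_1$.

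**Lemma 7.** *Assume A and B1. Let $N^{-1+c}\le\varepsilon\le N^{-c}$, and put*
$$M=\lceil16N\varepsilon\rceil,\qquad\tau=\varepsilon\ell^2,\qquad\eta(h)=\frac1M\sum_{0<|k|<M}\frac{\tau^2}{|\kappa(kh)|^2+\tau^2}.$$
*If $r\ge1$, suppose that $\varepsilon M^r\le\ell^{-2}$. Call $h\in H_N$ regular if $\varepsilon\ge\ell^3(Nh)^{-2}$ and $f$ is $(\varepsilon/16)$-approximable at $h$.*

*(a) With probability $1-O(N^{-3})$, $e_N(h)\ge\varepsilon/2$ for all regular $h$ such that $\eta(h)\le\ell^{-3/2}$.*

*(b) Along any sequence of values of $N$ and nonrandom regular $h$ with $Mh\ge2$ and $\eta(h)\log(Mh)\to0$, we have $P\{e_N(h)\ge\varepsilon/2\}\to1$.*

**Proof.** *1. A covering function of small area.* Let $\mathcal I=\{i:Y_i>f(X_i)-\varepsilon\}$. Each index belongs to $\mathcal I$ with probability $\varepsilon/C_f\le2\varepsilon$, and given this event $X_i$ is uniform. By Q2, $|\mathcal I|\le4N\varepsilon$ with probability $1-O(N^{-3})$. Put
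$$\varphi(x)=\frac1M\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)e^{2\pi ikx},\qquad\Phi(x)=\sum_{i\in\mathcal I}\varphi(x-X_i).$$
We have $\varphi\ge0$, $\varphi(0)=1$ and $\int\varphi=1/M$. Thus $f-\varepsilon+\varepsilon\Phi$ covers the sample, and $\int\Phi\le1/4$.

*2. Ridge deconvolution.* Let $\sigma$ and $R$ be the images of $\Phi-\int\Phi$ under the multipliers
$$\frac{\overline{\kappa(kh)}}{|\kappa(kh)|^2+\tau^2}\qquad\text{and}\qquad\frac{\tau^2}{|\kappa(kh)|^2+\tau^2}.$$
Both functions are real, and $\Phi-\int\Phi=K_h*\sigma+R$.

At a fixed $x$, the image of $\Phi-\int\Phi$ under a multiplier $w_k$ is a sum of $N$ independent centred variables. Each is bounded by $M^{-1}\sum|w_k|$, and their total variance is at most $M^{-1}\sum|w_k|^2$. Both sums run over $0<|k|<M$. For $R$ these two quantities are at most $\eta(h)$. For $\tau\sigma$ and for $\Phi-\int\Phi$ they are at most 2.

All three functions are $N^C$-Lipschitz in $(x,h)$. Apply Q2 on a grid of polynomial size. With probability $1-O(N^{-3})$, for all $h\in H_N$,
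$$\|\Phi\|_\infty+\tau\|\sigma\|_\infty\le C\ell,\qquad\|R\|_\infty\le C\big(\sqrt{\ell\eta(h)}+\ell\eta(h)\big)+N^{-1}.\tag{13}$$

*3. Majorizing $R$.* In case (a), let $\bar R$ be the constant $\|R\|_\infty$. It tends to zero by (13).

In case (b), let $\bar R=R^{[\rho h]}$. Take $p=1+\log(Mh)$. By (6) and the moment form of Q2,
$$E\int\bar R\le C\big(E\|R\|_p^p\big)^{1/p}\le C\big(\sqrt{p\eta(h)}+p\eta(h)\big)\to0 .$$
In both cases $K_h*\bar R\ge R$ and $\|\bar R\|_\infty\le C\ell$. With the stated probability, $\int\bar R\le1/16$.

*4. A feasible point.* Put
$$\mu=\mu_0+\varepsilon\Big(\sigma+\bar R+\int\Phi-\frac78\Big).$$
By (13), $\|\mu-\mu_0\|_\infty\to0$, so $0\le\mu\le4$. Furthermore,
$$K_h*\mu\ge f-\varepsilon+\varepsilon\Phi+\frac\varepsilon{16},$$
$$\int\mu\le C_f+\varepsilon\Big(\frac1{16}+\frac1{16}+\frac14-\frac78\Big)=C_f-\frac\varepsilon2 .$$

Suppose that $r\ge1$. The polynomial $K_h*\sigma$ has degree less than $M$ and is bounded by $C\ell$. The $r$-th derivative of $K_h*\bar R$ is zero in case (a), and at most $C\ell h^{-r}\le C\ell M^r$ in case (b). Hence
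$$\|(K_h*\mu)^{(r)}\|_\infty\le B_1+C\ell\varepsilon M^r=B_1+o(1).$$

The error in Lemma 1 is $O(\varepsilon/\ell)$ for $j=0$. It is $o(1)$ for $j=r$, because $a<2/(2+r)$. The resulting $\alpha$ is therefore feasible for every $B\ge B_0$, and $J^*\le C_f-\varepsilon/2$. ∎

**Lemma 8.** *Assume A and B2. Fix $b>0$ and write $\psi=\psi_N(b)$. With high probability, $e_N(h)\ge\psi/(4\ell^3)$ for all $h\in H_N$ such that $h^b\le\psi$ and $f$ is $\psi\ell^{-4}$-approximable at $h$.*

**Proof.** Let $v(h)=\min\{(Nh)^{-s/(s+1)},N^{-r/(r+1)}\}$. By definition, $\psi^{1+1/s+1/b}\le1/N$ and $\psi\le N^{-r/(r+1)}$. Hence $h^b\le\psi$ implies $v(h)\ge\psi$.

Let $\varepsilon$ be the largest power of two not exceeding $v(h)\ell^{-3}$. It takes $O(\ell)$ values as $h$ varies. It is therefore enough to check the hypotheses of Lemma 7(a) and take a union bound.

The range of $\varepsilon$ and the condition on $\varepsilon M^r$ follow from the definition of $v$. The bandwidth is regular, because $Nh\ge N^{1-a}$, $2(1-a)>r/(r+1)$ and $\psi\ell^{-4}\le\varepsilon/16$.

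It remains to bound $\eta(h)$. The frequencies with $|kh|\le1/2$ contribute at most $C\tau^2$. Since $h\le\ell^{-2}$, at most $CM\ell^{-2}$ of the other frequencies have $d(kh)\le\ell^{-2}$. For the remaining ones, (2) gives
$$\frac\tau{|\kappa(kh)|}\le C\varepsilon\ell^2(N\varepsilon h)^s\ell^{2m}\le C\ell^{2+2m-3(s+1)}\le\frac C\ell .$$
Thus $\eta(h)\le C\ell^{-2}$. ∎

### 6.4 Proofs of the theorems

**Proof of Theorem 1.** Since $r<\beta$, we may choose $a$ so that $h\in H_N$. Fix a large integer $A$ and take $\varepsilon=A\ell/(Nh)\asymp Ah^\beta$ in Lemma 7. Then $T:=Mh\sim16A\ell$, and $\varepsilon M^r=O(h^{\beta-r}\ell^r)$.

Take $\mu_0=U_hf$ and, if $r\ge1$, take $B_1$ strictly between $\|f^{(r)}\|_\infty$ and $B_0$. The functions $V_{u_0/h}f^{(r)}$ converge uniformly to $f^{(r)}$. Together with (3) and (4), this shows that $h$ is regular.

Put $\Omega(t)=\int_{-t}^t\log(1/|\kappa|)$. The integrand is nonnegative. Since $\kappa$ is Lipschitz, the inequality $|\kappa(kh)|\le\sqrt\tau$ implies $|\kappa|\le\sqrt\tau+Ch\le N^{-c}$ on the interval of length $h$ centred at $kh$. The number of such $k$ with $|k|<M$ is thus at most $\Omega(T)/(ch\ell)$. Each other term in the sum defining $\eta$ is at most $\tau$. Consequently,
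$$\eta(h)\le2\tau+CA\,\Omega(T)/T^2 .$$

By Q4 and Fubini's theorem, $\int_1^\infty\Omega(t)t^{-3}\,dt<\infty$. Since $\int^\infty dt/(t\log t)$ diverges, there are $t_i\to\infty$ with $\Omega(t_i)t_i^{-2}\log t_i\to0$. Choose $N_i$ for which $T\in[t_i/2,t_i]$. As $\Omega$ is nondecreasing, $\eta(h)\log T\to0$ along $(N_i)$.

By Lemma 7(b), $P\{e_N(h)\ge\varepsilon/2\}\to1$ along this sequence. These events therefore occur infinitely often almost surely. Letting $A\to\infty$ completes the proof. ∎

**Proof of Theorem 2(ii) and Theorem 3(i).** Let $b=b_1$ or $b_2$, respectively. If $\gamma(b)=r$, use Lemma 4.

Otherwise take $B=\infty$, $\varepsilon=\psi_N(b)$ and $h_*=\varepsilon^{1/b}$. Then $\varepsilon=(Nh_*)^{-s/(s+1)}$. Choose $h$ and $\mu$ by Lemma 5 or Lemma 6. In the second case, apply Markov's inequality to $\int\mu-C_f\ge0$. It gives $\int\mu-C_f\le\ell^C\varepsilon$, for a larger $C$, with probability at least $1-1/\ell$.

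Lemma 1, applied to $\mu+C\ell^2(Nh)^{-2}$, yields a feasible point, and $J^*\le C_f+\ell^C\varepsilon$. In particular $\|\widehat f_N^{(s)}\|_1\le Ch^{-s}$. Now apply Lemma 2 with $p=s$ and $M=N\varepsilon$. We have $(Mh)^{-s}\le\varepsilon$, and $M^{-\beta}\le\varepsilon$ because $\gamma(b)\le\beta$. ∎

**Proof of Theorem 2(i).** If $h^{b_1}\le\psi_N(b_1)$, apply Lemma 8 with $f=\mu_0=1$.

Otherwise put $m'=\min(m,\beta)$ and $j=\lceil Ah^{-(\beta-m')/(s-\beta)}\rceil$, where $A\ge\nu+1$ is a large constant. Let $k$ be the integer nearest to $j/h$, and take
$$f(x)=1+c_0k^{-\beta}\cos(2\pi kx).$$
This function belongs to $\Sigma_\beta$ for a small $c_0=c_0(\beta)$. By (2),
$$|\kappa(kh)|\le Cj^{-s}h^{m'}\le CA^{\beta-s}k^{-\beta}.$$
If $\|g_\alpha-f\|_1\le1$, then $\sum\alpha_i\le2$. The $k$-th Fourier coefficient of $g_\alpha$ is then at most $2|\kappa(kh)|$ in modulus. For large $A$ we obtain
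$$\|g_\alpha-f\|_1\ge c_0k^{-\beta}/4\ge ch^{b_1}\ge c\psi_N(b_1).\qquad∎$$

**Proof of Theorem 3(ii).** In both cases of the definition, $b_3<b_0$ is equivalent to $s<2m\beta$.

*1. Parameters.* Put $\psi=\psi_N(b_3)$, $\varepsilon_0=\psi\ell^{-6}$ and $h_0=\varepsilon_0^{1/b_3}$. Define
$$(k_0,\lambda)=\begin{cases}\big(h_0^{-1},\ h_0^{2\beta/(2m-1)}\big)&\text{if }\beta\le m-\frac12,\\[2pt]\big(h_0^{-(s-m+1/2)/(s-\beta)},\ h_0\big)&\text{otherwise.}\end{cases}$$
In both cases,
$$k_0h_0\ge1,\qquad h_0\le\lambda\le N^{-c},\qquad k_0^{-\beta}\lambda^{1/2}=(k_0h_0)^{-s}\lambda^m=\varepsilon_0.\tag{14}$$
Let $A=2/(s-\beta)$, $k_1=k_0\ell^A$ and $I=\mathbb Z\cap[k_1,2k_1]$. By (14), $k_0\le N^{1/\beta}$, so $2k_1\le N$. Put
$$E_h=\begin{cases}\{k\in I:\ d(kh)<\max(\lambda,h)\}&\text{if }h\ge h_0,\\ \{k\in I:\ kh\ge\frac12,\ d(kh)\le\lambda\ell^4\}&\text{if }h<h_0.\end{cases}$$

*2. The frontier.* For signs $\xi_k$ and $\omega=k_1^{-\beta-1/2}/\ell$, define
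$$f=1+\omega\sum_{k\in I}\xi_k\cos2\pi kx,\qquad\phi_h=\sum_{k\in E_h}\xi_k\cos2\pi kx,$$
and, for $h<h_0$,
$$\sigma_h=\omega\sum_{k\in I\setminus E_h}\frac{\xi_k\cos2\pi kx}{\kappa(kh)} .$$
Take an $N^{-5}$-net, of polynomial size, in each of the sets $H_N\cap[h_0,\infty)$ and $H_N\cap(0,h_0)$. Choose the signs so that the bound of Q3 holds for $f-1$ and, at all net points where they are defined, for $\phi_h$, $K_h*\phi_h$ and $\sigma_h$. Then $\|f-1\|_\infty\le Ck_1^{-\beta}\ell^{-1/2}$, and Q1 shows that $f\in\Sigma_\beta$.

For a general $h$ we use $\phi_{h'}$ and $\sigma_{h'}$, where $h'$ is a neighbouring net point. We have $|\kappa(kh)-\kappa(kh')|\le CN^{-4}$ on $I$, and both polynomials have bounded coefficients (for $\sigma_{h'}$, see step 4). Their convolutions with $K_h$ and $K_{h'}$ thus differ by $O(N^{-3})$, which is negligible below. So we may suppose that $h$ is a net point.

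*3. Bandwidths $h\ge h_0$.* Here $k_1h\ge\ell^A$. Counting the frequencies near each integer in $[k_1h,2k_1h]$ gives $|E_h|\ge ck_1\lambda$. Since $s\ge m$ and $\lambda\ge h_0$, (2) and (14) give, for $k\in E_h$,
$$|\kappa(kh)|\le C(k_1h)^{-s}\max(\lambda,h)^m\le C(k_1h_0)^{-s}\lambda^m=C\varepsilon_0\ell^{-As}.$$
If $\|g_\alpha-f\|_1\le1$, then $\sum\alpha_i\le2$. As $K$ is even,
$$\|g_\alpha-f\|_1\|\phi_h\|_\infty\ge\int(f-g_\alpha)\phi_h\ge\tfrac12\omega|E_h|-2\|K_h*\phi_h\|_\infty .$$
Apply Q3 to both sup norms and divide by $\sqrt{\ell|E_h|}$. This gives
$$\|g_\alpha-f\|_1\ge c\varepsilon_0\ell^{-A\beta-3/2}-C\varepsilon_0\ell^{-As}.$$
Since $As=A\beta+2$, we conclude that $e_N(h)\ge\ell^{-C}\psi$, whatever the sample.

*4. Bandwidths $h<h_0$.* Frequencies with $kh\ge1/2$ occur only if $k_1h\ge1/4$, and they lie near $O(k_1h)$ integers. Since $h\le\lambda$, summing around each of these integers and using (2) gives
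$$|E_h|\le Ck_1\lambda\ell^4,\qquad\sum_{k\in I\setminus E_h}\kappa(kh)^{-2}\le Ck_1(k_1h_0)^{2s}(\lambda\ell^4)^{1-2m}.$$
By Q3 and (14),
$$\|\sigma_h\|_\infty\le C\ell^{\,2-1/2-4(m-1/2)}\le C\ell^{-1/2}.$$
For $\mu_0=1+\sigma_h$ we also have
$$\|K_h*\mu_0-f\|_\infty=\omega\|\phi_h\|_\infty\le C\varepsilon_0\ell^{3/2}=o(\psi\ell^{-4}).$$
Finally, $K_h*\mu_0-1$ has degree at most $2k_1$ and is bounded by $Ck_1^{-\beta}$. Its $r$-th derivative tends to zero by Q1, since $r<\beta$.

Thus $f$ is $\psi\ell^{-4}$-approximable at every $h\in H_N$ below $h_0$. Since $h_0^{b_3}\le\psi$, Lemma 8 gives $e_N(h)\ge\psi/(4\ell^3)$ for all these bandwidths, with high probability. ∎

We have used the following classical facts.

**Q1 (Bernstein's inequality for polynomials).** A trigonometric polynomial $R$ of degree at most $M$ satisfies $\|R'\|_p\le2\pi M\|R\|_p$ for $1\le p\le\infty$.

**Q2 (Bernstein's inequality for sums).** Let $Z$ be a sum of independent centred variables, each bounded by $b$, with total variance at most $v$. Then $P\{|Z|>\sqrt{2vt}+bt\}\le2e^{-t}$ for $t>0$. Consequently, $(E|Z|^p)^{1/p}\le C(\sqrt{pv}+pb)$ for $p\ge1$.

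**Q3 (Salem–Zygmund, see Kahane [8], Chapter 6).** Given at most $N^C$ real vectors $(c_k)_{1\le k\le N}$, there are signs $\xi_k$ such that all of these vectors satisfy
$$\Big\|\sum_k\xi_kc_k\cos2\pi kx\Big\|_\infty\le C'\Big(\log N\sum_kc_k^2\Big)^{1/2},$$
where $C'$ depends only on $C$. This follows from Hoeffding's inequality on a grid of $20N$ points, a union bound and Q1.

**Q4 (Paley–Wiener, see Koosis [9], Chapter III).** The Fourier transform $\kappa$ of a nonzero, compactly supported, integrable function satisfies
$$\int_{\mathbb R}\frac{\big|\log|\kappa(u)|\big|}{1+u^2}\,du<\infty .$$
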